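# UNDECIDABILITY OF CONVERGENCE OF A CONTINUOUS-TIME DISTRIBUTED ALGORITHM FOR DECOMPOSABLE NONCONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected primal-dual multi-agent network of Zhao and Liu solves a decomposable quadratic program if the local objectives are convex, or if a matrix formed from the objective, constraint and coupling data is positive definite. This paper proves that, once either condition is relaxed by any positive amount, no algorithm can decide whether the network converges to the optimal solution from all admissible initial states. The result holds in a fixed dimension and for programs with a single KKT point, with only the linear terms given as input. Two settings are treated. The first has two agents, only box constraints (with some variables unbounded), any rational edge weight $a\in(0,1)$, and local Hessians greater than $-aI$. The second has any connected graph with rational weights, box and equality constraints, and local Hessians greater than $-\varepsilon I$ for any prescribed $\varepsilon>0$. In both settings, the convergence time has no computable bound.

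**Keywords:** Decomposable nonconvex quadratic programming, multi-agent network, consensus, undecidability, Lyapunov method

## 1 Introduction

Primal-dual differential equations have been used for constrained optimization since [1], and they underlie many distributed algorithms. Each agent follows the gradient of its own objective, while integrators accumulate its constraint violation and its disagreement with its neighbors. For convex objectives, convergence has been established for unconstrained problems in [2, 3] and for bound constraints in [4].

For nonconvex objectives, a number of sufficient conditions are available. In [5], Zhao and Liu show that their network solves an indefinite quadratic program whenever $2Q+C^TC+L$ is positive definite, where $Q$, $C$ and $L$ are the objective, constraint and coupling matrices. They present this as one condition under which the Karush-Kuhn-Tucker (KKT) point is unique. In [6], oscillation of a related iteration is observed and is removed by smoothing. In [7], guarantees for the alternating direction method are obtained for large penalties under a subtransversality condition. These works lead to the question of an exact condition: for which nonconvex quadratic programs does the network of [5] find the solution?

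For general dynamical systems, such questions can be undecidable. In [9], Hooper's theorem on Turing machines [8] is used to prove this for the global stability of discrete-time saturated linear systems. Polynomial vector fields are treated in [10, 11]. The closest continuous-time construction is in [12], where Turing machines are encoded in networks $\dot X=-X+\max(AX,0)$ with a shut-down mechanism. None of these constructions is required to be an optimization algorithm. In the network of [5], the weights come from symmetric Hessians, and the multipliers enter through fixed integrators. Symmetry is a serious restriction. Symmetric Hopfield networks have a decreasing energy [13], and their universality [14] concerns convergent computations.

This paper shows that convergence of the network of [5] is nevertheless undecidable, even for nearly convex programs with a unique KKT point. Theorem 5 proves this for two agents with box constraints and edge weight below one. The undivided programs in that theorem are all solved by a single agent from every feasible start, so the difficulty is created by the decomposition. Theorem 6 treats every connected graph when equality constraints are allowed. The proof has three steps. First, an asymmetric network is embedded exactly in a symmetric model with two time constants. Then this model is realized exactly by a nearly convex quadratic program. Finally, a consensus analysis excludes all other limiting behavior of the agents.

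Section 2 formulates the problem. Section 3 contains the construction and the main theorems. Section 4 gives a small example, and Section 5 concludes. The simulation of Turing machines by an asymmetric network is placed in the Appendix.

## 2 Distributed Optimization and the Decision Problem

### 2.1 Problem Formulation

The problem under study is

$$
\begin{aligned}
&\text{minimize } \sum_{i=1}^m f_i(y),\qquad f_i(y)=\tfrac12y^TQ_iy+q_i^Ty,\\
&\text{subject to } C_iy=d_i,\quad y\in\Omega_i,\quad i=1,\dots,m,
\end{aligned}\tag{1}
$$

where $y\in\mathbb R^n$ and each $Q_i$ is symmetric. Each $\Omega_i$ is a *box*, meaning a product of closed intervals that may be unbounded. The equality constraints may be absent. The agents communicate over a connected undirected graph with Laplacian $L_m$, and $L=L_m\otimes I_n$. All data and edge weights are rational.

We write $t_+=\max(t,0)$ and $\sigma(t)=\min(t_+,1)$, both applied componentwise. The vector of ones is $\mathbf 1$. A solution of a differential equation is *entire* if it is defined on all of $\mathbb R$.

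### 2.2 Distributed Algorithm and Optimality Condition

Let $Q$ and $C$ be block diagonal with blocks $Q_i$ and $C_i$. Let $q,d,\tilde y,\tilde v,\tilde z$ stack the local vectors $q_i,d_i,y^i,v^i,z^i$, and let $\phi$ be the projection onto $\prod_i\Omega_i$. The network of [5] is

$$
\begin{cases}
\dfrac{d\tilde y}{dt}=2\big[-\tilde y+\phi\big(\tilde y-Q\tilde y-q-C^T(\tilde v+C\tilde y-d)-\tilde z-L\tilde y\big)\big],\\[2mm]
\dfrac{d\tilde v}{dt}=C\tilde y-d,\qquad \dfrac{d\tilde z}{dt}=L\tilde y .
\end{cases}\tag{2}
$$

A trajectory is *admissible* if $\tilde z(0)\in\operatorname{range}L$, that is, $\sum_iz^i(0)=0$. This is the initialization required in [5]. The network *solves* (1) if, along every admissible trajectory, all $y^i(t)$ converge to a common optimal solution. By [5, Theorems 4 and 5], when (1) has an optimal solution, this holds if

$$
2Q+C^TC+L\succ0\qquad\text{or}\qquad Q\succeq0. \tag{3}
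$$

A feasible $y$ is a *KKT point* if $\sum_i(\nabla f_i(y)+C_i^Tv^i+\nu^i)=0$ for some $v^i$ and some vectors $\nu^i$ normal to $\Omega_i$ at $y$. The constraints are polyhedral, so every optimal solution is a KKT point. Every KKT point gives an admissible equilibrium of (2), with $y^i=y$ and $z^i=-\nabla f_i(y)-C_i^Tv^i-\nu^i$.

### 2.3 An Undecidable Problem

Let $\mathcal M$ be a deterministic one-tape Turing machine. A configuration may have any state and any infinite tape content. The machine is *immortal* if some configuration never leads to a halt, and *mortal* otherwise. Hooper [8] proved that no algorithm decides whether a given machine is immortal. We use this through the following lemma, which is proved in the Appendix.

**Lemma 1** *There are an integer $N$, rational matrices $G,H$, rational affine maps $\theta\mapsto g$ and $\theta\mapsto h$, and a computable map $\mathcal M\mapsto\theta(\mathcal M)\in[0,1]^2\cap\mathbb Q^2$ with the following properties. For $\theta=\theta(\mathcal M)$, the set $\mathcal K=\{x:Hx\le h\}$ lies in $[-1,1]^N$ and contains no equilibrium of*

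$$
\dot x=-x+G\sigma(x)+g. \tag{4}
$$

*Moreover, $\mathcal K$ contains an entire solution of (4) if and only if $\mathcal M$ is immortal.*

Throughout Section 3, $\theta=\theta(\mathcal M)$. No matrix will depend on $\mathcal M$.

## 3 Construction of the Network and Consensus Analysis

### 3.1 A Symmetric Model

For $\gamma>0$ and a bounded continuous function $s$ on $\mathbb R$, put

$$
(J_\gamma s)(t)=\int_0^\infty e^{-\gamma\tau}s(t-\tau)\,d\tau .
$$

This is the only bounded entire solution of $\dot x=-\gamma x+s$. We first replace (4) by an equation with symmetric weights,

$$
u=b+\big(AA^TJ_2-BB^TJ_1\big)\sigma(u), \tag{5}
$$

whose solutions are understood to be bounded continuous functions $u:\mathbb R\to\mathbb R^k$. The state of (4) is doubled, in a way related to the gradient extension of a control system [15]. A self-exciting variable detects any departure from an exact simulation and then saturates every unit.

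**Lemma 2** *There are an integer $k$, rational matrices $A,B$, a rational affine map $\theta\mapsto b$, and $s^*\in\{0,1\}^k$ with $s_k^*=1$ such that:*

*(a) If $u$ solves (5), and either $\mathcal M$ is mortal or $u$ is constant, then $\sigma(u)\equiv s^*$.*

*(b) If $\mathcal M$ is immortal, then (5) has a solution with $\sigma(u_k)\equiv0$.*

**Proof** Write the conditions $p=w$ and $Hw\le h$ as $H_1p-H_2w\le h_0$, and include the trivial row $0\le0$. For positive integers $\lambda,\Lambda$ to be chosen, consider $p,w\in\mathbb R^N$ and $r\in\mathbb R$ governed by

$$
\begin{cases}
\dot p=-2p+(I+G)s^1-s^2+H_1^Ts^3+2\lambda s^4\mathbf 1+g,\\
\dot r=-2r+\Lambda(\mathbf 1^Ts^3+s^4),\\
\dot w=-w+Gs^1+H_2^Ts^3+\lambda s^4\mathbf 1+g,
\end{cases}\tag{6}
$$

where

$$
\begin{aligned}
s^1&=\sigma\big(p+G^T(p-w)\big), & s^3&=\sigma(H_1p-H_2w-h_0+\Lambda r\mathbf 1),\\
s^2&=\sigma(-p), & s^4&=\sigma\big(\lambda\mathbf 1^T(2p-w-\mathbf 1)+\Lambda r\big).
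\end{aligned}
$$

Let $s=(s^1,s^2,s^3,s^4)\in\mathbb R^k$, $s^*=(\mathbf 1,0,\mathbf 1,1)$, and

$$
A=\begin{pmatrix}I+G^T&0\\-I&0\\H_1&\Lambda\mathbf 1\\2\lambda\mathbf 1^T&\Lambda\end{pmatrix},\qquad
B=\begin{pmatrix}G^T\\0\\H_2\\\lambda\mathbf 1^T\end{pmatrix}.
$$

In the variables $\hat p=(p-g/2,r)$ and $\hat w=w-g$, system (6) reads

$$
\dot{\hat p}=-2\hat p+A^Ts,\qquad \dot{\hat w}=-\hat w+B^Ts,\qquad s=\sigma(u),\qquad u=A\hat p-B\hat w+b,
$$

with $b$ affine in $\theta$. Thus the solutions of (5) correspond to the bounded entire solutions of (6).

*Choice of constants.* Express a bounded entire solution of (6) by means of $J_1$ and $J_2$. Since $0\le s\le\mathbf 1$, there is a constant $\mu$, independent of $\lambda,\Lambda$ and $\theta$, such that

$$
r\ge0,\qquad \|p\|_\infty,\ \|w\|_\infty\le\lambda+\mu. \tag{7}
$$

If in addition $s^4\equiv1$, then

$$
\|p-\lambda\mathbf 1\|_\infty,\ \|w-\lambda\mathbf 1\|_\infty\le\mu. \tag{8}
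$$

Fix $\lambda\ge1+\mu+2\mu\|G^T\|_\infty$, so that (8) forces $s^1=\mathbf 1$ and $s^2=0$. Then fix $\Lambda\ge2$ so large that (7) and $r\ge\Lambda/2$ force $s^3=\mathbf 1$ and $s^4=1$ for all $\theta\in[0,1]^2$.

*Part (a).* If $r(t)\ge\Lambda/2$ for all $t$, these choices give $s\equiv s^*$. Suppose instead that $r(t_0)<\Lambda/2$. The trivial row gives

$$
\dot r\ge-2r+\Lambda\sigma(\Lambda r),
$$

and the right side is positive for $0<r<\Lambda/2$. Hence $r$ is nondecreasing on $(-\infty,t_0]$ and tends to $0$ as $t\to-\infty$. The $\alpha$-limit set therefore contains an entire solution with $r\equiv0$.

On that solution the equation for $r$ gives $s^3=0$ and $s^4=0$. Consequently $p=w\in\mathcal K$, and the equation for $w$ becomes (4). By Lemma 1, $\mathcal M$ is immortal and this solution is not constant. The original solution is then not constant either, which proves (a).

*Part (b).* Let $x$ be an entire solution of (4) in $\mathcal K$, and set $p=w=x$ and $r=0$. Since $x\in\mathcal K\subset[-1,1]^N$, we have $s^3=0$, $s^4=0$, $s^1=\sigma(x)$ and $s^1-s^2=x$. The equations for $p$ and $w$ both reduce to (4), and the equation for $r$ holds. □

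### 3.2 Realization by One Agent

Fix a rational $a\in(0,1)$ and put $n=10k$. Write $y=(Y,U,P_1,P_2)$ with $Y,U\in\mathbb R^k$ and $P_1,P_2\in\mathbb R^{4k}$. Let $R$ be the permutation matrix that exchanges $Y$ and $U$, and set

$$
\Gamma=a(I-R),\qquad \Omega_0=[0,1]^k\times\mathbb R^{9k},\qquad q_0=(-b,0,0,0).
$$

Every rational positive semi-definite matrix of order $k$ equals $XX^T$ for a rational $k\times4k$ matrix $X$. This follows by completing squares and applying Lagrange's four-square theorem. For small rational $\delta>0$ we may therefore choose rational $A_1,A_2$ with

$$
A_1A_1^T=\delta(1-2\delta)AA^T,\qquad
A_2A_2^T=\big(\tfrac a2-\delta^2\big)I-\delta(1-\delta)BB^T. \tag{9}
$$

With $\kappa=\delta+a/(2\delta)$, define

$$
Q_0=\begin{pmatrix}
(1-a)I-\delta(AA^T-BB^T)&(a-\delta)I&-A_1&-A_2\\
(a-\delta)I&(\kappa-a)I&0&0\\
-A_1^T&0&2\delta I&0\\
-A_2^T&0&0&\delta I
\end{pmatrix} \tag{10}
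$$

and

$$
y^*=\Big(s^*,\ s^*,\ \frac{A_1^Ts^*}{2\delta},\ \frac{A_2^Ts^*}{\delta}\Big).
$$

In the rest of this section, a prime denotes the derivative with respect to $\tau=2t$. Let $\phi_0$ be the projection onto $\Omega_0$, and consider

$$
y'=-y+\phi_0\big((I-Q_0-\Gamma)y-\zeta-q_0\big),\qquad \zeta'=\tfrac12\Gamma y,\qquad \zeta\in\operatorname{range}\Gamma. \tag{11}
$$

**Lemma 3** *For all sufficiently small rational $\delta>0$,*

$$
Q_0+aI\succ0,\qquad 2Q_0+a(I+R)\succ0, \tag{12}
$$

*and the following statements hold.*

*(a) If a bounded entire solution of (11) is constant, or if $\mathcal M$ is mortal, then this solution has $y\equiv y^*$.*

*(b) If $\mathcal M$ is immortal, then (11) has an entire solution with $\|y-y^*\|\ge1$ at all times. It is bounded by a constant independent of $\mathcal M$.*

**Proof** Consider $Q_0+aI$ and $Q_0+\frac a2(I+R)$. In each matrix, the block belonging to $(U,P_1,P_2)$ is diagonal and positive for small $\delta$. As $\delta\to0$, its $U$-entries tend to infinity and its other entries tend to $a$. By (9), $A_1A_1^T\to0$ and $A_2A_2^T\to\frac a2I$. The Schur complements of this block therefore tend to

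$$
I-\tfrac12I\qquad\text{and}\qquad\big(1-\tfrac a2\big)I-\tfrac12I,
$$

respectively. Both limits are positive definite because $a<1$. This proves (12).

Next write $\zeta=(\eta,-\eta,0,0)$, so that $\eta'=\frac a2(Y-U)$, and put $\omega=\eta-\delta U$. Substituting (10) into (11) gives

$$
Y'=-Y+\sigma(u),\qquad u=b+\delta(AA^T-BB^T)Y+A_1P_1+A_2P_2-\omega, \tag{13}
$$

together with the stable linear system

$$
\begin{aligned}
P_1'&=-2\delta P_1+A_1^TY, & \omega'&=-\delta\omega+\big(\tfrac a2-\delta^2\big)Y,\\
P_2'&=-\delta P_2+A_2^TY, & U'&=-\tfrac a{2\delta}U+\delta Y+\omega .
\end{aligned}\tag{14}
$$

On a bounded entire solution, $Y=J_1\sigma(u)$, and (14) determines all other variables from $Y$. Using (9), we obtain

$$
u=b+\delta AA^T\big(Y+(1-2\delta)J_{2\delta}Y\big)-\delta BB^T\big(Y+(1-\delta)J_\delta Y\big).
$$

The resolvent identity $J_1+(1-\gamma)J_\gamma J_1=J_\gamma$ turns this into

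$$
u=b+\big(\delta AA^TJ_{2\delta}-\delta BB^TJ_\delta\big)\sigma(u),
$$

which is exactly (5) in the time variable $\delta\tau$. Conversely, each solution of (5) gives a bounded entire solution of (11) through $Y=J_1\sigma(u)$ and (14).

In case (a), Lemma 2 gives $Y\equiv s^*$, and (14) then gives $y\equiv y^*$. In case (b), Lemma 2 gives a solution with $Y_k\equiv0$, whereas $s_k^*=1$. Its bound is independent of $\mathcal M$, since $Y\in[0,1]^k$ and (14) does not involve $\theta$. □

From now on such a $\delta$ is fixed.

### 3.3 Consensus Analysis

We now couple $m$ copies of this agent. Let $\hat Q=I_m\otimes Q_0$, let $\hat\phi$ be the projection onto $\Omega_0^m$, and consider

$$
\tilde y'=-\tilde y+\hat\phi(\tilde u),\qquad
\tilde u=(I-\hat Q-K)\tilde y-\tilde\zeta-\mathbf 1\otimes q_0,\qquad
\tilde\zeta'=\tfrac12K\tilde y. \tag{15}
$$

The next lemma applies the Lyapunov method of [5] to the disagreement between agents instead of their distance from the optimum.

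**Lemma 4** *Let $K$ be symmetric and positive semi-definite, with $K(\mathbf 1\otimes y)=\mathbf 1\otimes\Gamma y$ for all $y$. Assume that $2\hat Q+K$ is positive definite on $\mathcal D=\{\tilde y:\sum_iy^i=0\}$. Then every solution of (15) with $\tilde\zeta(0)\in\operatorname{range}K$ satisfies $y^i-y^j\to0$. If $\mathcal M$ is mortal or the solution is constant, then $y^i\to y^*$ for every $i$.*

**Proof** Let $E$ be the orthogonal projection onto $\mathcal D$. It commutes with $\hat Q$ and $K$. Put $e=E\tilde y$. By the assumption on $\tilde\zeta(0)$, we can write $E\tilde\zeta=K\xi$ with $\xi'=e/2$.

Let $\varphi=\hat\phi(\tilde u)=\tilde y+\tilde y'$. A projection onto a closed convex set is firmly nonexpansive, so

$$
\varphi^TE(\tilde u-\varphi)=\frac1m\sum_{i<j}(\varphi^i-\varphi^j)^T(u^i-u^j-\varphi^i+\varphi^j)\ge0 .
$$

In terms of $e$ and $\xi$, this says

$$
(e+e')^T\big((\hat Q+K)e+K\xi+e'\big)\le0. \tag{16}
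$$

Define

$$
V=\tfrac12e^T\big(I+\hat Q+\tfrac12K\big)e+\big(\xi+\tfrac12e\big)^TK\big(\xi+\tfrac12e\big)\ge0 .
$$

We have $e^TK\xi=(\xi^TK\xi)'$ and $(e')^TK\xi=(e^TK\xi)'-\frac12e^TKe$. Expanding (16) with these identities gives

$$
V'\le-\tfrac12e^T(2\hat Q+K)e-\|e'\|^2 .
$$

Hence $e$ and $e'$ are square integrable on $[0,\infty)$, and so $e\to0$.

Let bars denote averages over the agents. Then $\bar\zeta\in\operatorname{range}\Gamma$, and $(\bar y,\bar\zeta)$ satisfies (11) with the additional term

$$
\Delta=\frac1m\sum_i\phi_0(u^i)-\phi_0(\bar u)
$$

in its first equation. The map $\phi_0$ acts on each coordinate by a nondecreasing function. Thus each coordinate of $\phi_0(\bar u)$ lies between the smallest and largest corresponding coordinates of the $\varphi^i$. Every coordinate of $\Delta$ is consequently at most $2\|e+e'\|$ in absolute value, so $\Delta$ is square integrable.

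Moreover, $\Delta$ vanishes outside the $Y$-coordinates, so the averages satisfy (14) exactly. Since also $\bar Y'+\bar Y\in[0,1]^k$, the pair $(\bar y,\bar\zeta)$ and its derivative are bounded.

Take any sequence $\tau_j\to\infty$. By the Arzelà-Ascoli theorem, a subsequence of the translates $(\bar y,\bar\zeta)(\tau_j+\cdot)$ converges uniformly on compact intervals. The translates of $\Delta$ tend to zero in $L^1$ on such intervals, so the limit is a bounded entire solution of (11). It is constant if the original solution is constant. Under either hypothesis, Lemma 3(a) shows that its first component is $y^*$. Therefore $\bar y\to y^*$. □

### 3.4 Undecidability of Convergence

**Theorem 5** *There is an integer $n$ with the following property. Consider two agents without equality constraints, joined by an edge of any rational weight $a\in(0,1)$. There are rational symmetric matrices $Q_1,Q_2\succ-aI$, boxes $\Omega_1,\Omega_2\subset\mathbb R^n$, a point $y^*$, and rational affine maps $\theta\mapsto q_i$ such that, for every machine $\mathcal M$ and $\theta=\theta(\mathcal M)$:*

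*(i) The point $y^*$ is the only KKT point of (1) and is its optimal solution.*

*(ii) If $\mathcal M$ is mortal, then network (2) solves (1).*

*(iii) If $\mathcal M$ is immortal, then some admissible trajectory satisfies $\|y^i(t)-y^*\|\ge1$ for all $i$ and $t$. It is bounded by a constant independent of $\mathcal M$.*

*Consequently, no algorithm decides from $q_1,q_2$ whether this network solves (1), even when (i) is guaranteed.*

**Proof** Give agent 1 the data $(Q_0,q_0,\Omega_0)$ and agent 2 the mirrored data $(RQ_0R,Rq_0,R\Omega_0)$. Both Hessians are greater than $-aI$ by (12). In the variables $(y^1,Ry^2)$ and $\tilde\zeta=(z^1,Rz^2)$, network (2) becomes (15) with

$$
K=a\begin{pmatrix}I&-R\\-R&I\end{pmatrix}.
$$

This matrix is the conjugate of $L$ by $\operatorname{diag}(I,R)$. It is therefore positive semi-definite, and admissibility means $\tilde\zeta(0)\in\operatorname{range}K$. It acts as $\Gamma$ on vectors $(y,y)$ and as $a(I+R)$ on vectors $(y,-y)$. By (12), Lemma 4 applies. Since $Ry^*=y^*$, this proves (ii).

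Every KKT point gives a constant admissible trajectory, so it equals $y^*$ by Lemma 4. The feasible set is closed and nonempty. On it, $Y$ and $U$ are bounded, and the Hessian of the objective in $(P_1,P_2)$ is positive definite. The objective is thus coercive on the feasible set and attains its minimum. This proves (i).

For (iii), take the solution $(y,\zeta)$ from Lemma 3(b), and set $y^1=y$, $y^2=Ry$, $z^1=\zeta$ and $z^2=R\zeta=-\zeta$. This is an admissible trajectory with the required properties. The last assertion follows from Hooper's theorem. □

**Remark 3.1** *Give the whole objective $f=f_1+f_2$ and the box $\Omega_1\cap\Omega_2$ of Theorem 5 to a single agent. From a feasible start, its trajectory stays feasible and satisfies $df/dt\le-\frac12\|dy/dt\|^2$. Coercivity and the invariance principle give $y(t)\to y^*$ for every $\mathcal M$. The undecidability in Theorem 5 thus arises from distributing the problem.*

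With equality constraints, the graph and its weights can be arbitrary.

**Theorem 6** *Let $n$ be as in Theorem 5. For every connected undirected graph with rational weights and every $\varepsilon>0$, there are rational data in dimension $n$, identical for all agents, with the following properties. The matrices $Q_i\succ-\varepsilon I$, the equality constraints and the boxes are fixed, and $q_i$ is affine in $\theta$. Statements (i)–(iii) of Theorem 5 hold, so it is undecidable whether the network solves (1). In addition, $y^i-y^j\to0$ along every admissible trajectory, for every $\mathcal M$.*

**Proof** Choose a rational $c>0$ such that $a=c^2$ satisfies $a<\min(1,\varepsilon)$. If $m\ge2$, require also that $2a$ be smaller than the least positive eigenvalue of $L_m$. Give every agent the data $(Q_0,q_0,\Omega_0)$ and the constraint $C_0y=0$, where

$$
C_0=c\,(I,\,-I,\,0,\,0).
$$

Then $C_0^TC_0=\Gamma$. With $\tilde\zeta=C^T\tilde v+\tilde z$, network (2) gives (15) with $K=C^TC+L$. Along admissible trajectories,

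$$
\tilde\zeta\in\operatorname{range}C^T+\operatorname{range}L=\operatorname{range}K .
$$

On $\mathcal D$, (12) gives $2\hat Q+K\succ-2aI+L\succ0$. Lemma 4 now yields consensus and (ii). The feasible set is $\{y\in\Omega_0:U=Y\}$, so (i) follows as before. For (iii), use Lemma 3(b) with $y^i=y$, $v^i=\eta/c$ and $z^i=0$. □

**Remark 3.2** *The data of Theorem 6 satisfy $Q\succ-\varepsilon I$ and $2Q+C^TC+L\succ-2\varepsilon I$. Each condition in (3) guarantees convergence, while lowering its right side by any positive multiple of $I$ gives a class in which convergence is undecidable. Any decidable sufficient condition, such as the feasibility of a computable finite system of matrix inequalities, misses some convergent instances in that class.*

**Corollary 7** *For each family in Theorems 5 and 6 there is a radius $\rho$ for which no total computable function $T:\mathbb Q^2\to\mathbb N$ has the following property: whenever the network with parameter $\theta=\theta(\mathcal M)$ solves (1), every admissible trajectory with initial norm at most $\rho$ satisfies $\|y^1(T(\theta))-y^*\|\le\frac12$.*

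**Proof** Let $\rho$ be an integer exceeding the bound in (iii), and suppose that $T$ exists. Consider the maximum of $\|y^1(T(\theta))-y^*\|$ over these initial states. It is at most $\frac12$ if $\mathcal M$ is mortal and at least $1$ otherwise. The vector field of (2) has a computable global Lipschitz constant. Euler's method on a finite grid of initial states therefore computes the maximum to within $\frac18$. This would decide immortality. □

## 4 Illustrative Example

The dimension in Theorem 5 is large, but the realization and the mirrored agents can be seen in dimension three. Take $k=1$, $AA^T=5$, $BB^T=2$ and $b=\frac14$ in (5). Since

$$
\frac5{2+\mathrm i}-\frac2{1+\mathrm i}=1,\qquad \frac52-2=\frac12,
$$

the function $u=(1+\sin t)/2$ is a solution. Choose $\delta=\frac17$ and edge weight $a=\frac{26}{49}$. Then (9) holds with $A_1=\frac57$ and $A_2=0$, so $P_2$ can be omitted. The agents receive

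$$
Q_1=\frac1{49}\begin{pmatrix}2&19&-35\\19&72&0\\-35&0&14\end{pmatrix},\qquad
Q_2=\frac1{49}\begin{pmatrix}72&19&0\\19&2&-35\\0&-35&14\end{pmatrix},
$$

$$
q_1=(-\tfrac14,0,0)^T,\quad q_2=(0,-\tfrac14,0)^T,\quad
\Omega_1=[0,1]\times\mathbb R^2,\quad \Omega_2=\mathbb R\times[0,1]\times\mathbb R .
$$

Here $Q_1+Q_2\succ0$, and the optimal solution is $y^*=(\frac12,\frac12,\frac54)^T$. With $\psi=2t/7$, direct substitution shows that (2) has the admissible trajectory

$$
y^1=y^*+\tfrac7{100}\big[(7,3,13)^T\sin\psi-(1,4,9)^T\cos\psi\big],\qquad y^2=Ry^1,
$$

$$
z^1=-z^2=\Big[\tfrac{13}{14}+\tfrac{13}{100}(3\sin\psi-4\cos\psi)\Big](1,-1,0)^T .
$$

The two agents reproduce the prescribed solution of (5) exactly, and they circle the optimum with period $7\pi$.

## 5 Conclusion

Convergence of the network (2) from all admissible initial states was proved undecidable for nearly convex quadratic programs of fixed dimension with a unique KKT point. The sufficient conditions of [5] therefore cannot be completed to a decidable necessary and sufficient condition. The result covers two agents with box constraints and edge weight below one, and every connected graph when equality constraints are present.

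The nonconvergent trajectories constructed here start from special states, and nothing is claimed about convergence from almost every initial state. It also remains to determine whether convergence is decidable when the total objective is required to be convex on the feasible set.

## Appendix

This Appendix proves Lemma 1, and its notation is local. It uses known devices: real encodings of stacks [16, 17], reversible computation [18], and clocked differential equations [19]. A related simulation appears in [12]. A full proof is given because Lemma 1 requires fixed matrices and a polyhedral constraint.

### A. Turing Machines as Affine Moves

For $b\in\{0,1\}$, *pushing* $b$ is the map $t\mapsto(t+2b)/3$, and *popping* $b$ is its inverse. An operation on $t\in[0,1]$ is allowed if the result lies in $[0,1]$. At most one pop is allowed, so $t$ stores a finite or infinite binary word, namely the longest word that can be popped from it. The operations act on this word as on a stack, and every infinite word is stored by some $t$. Two stacks give eight operations.

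Add states and symbols on which $\mathcal M$ halts until both sets are coded by all binary blocks of one length. This does not affect immortality. A configuration is now a pair of infinite binary words. The first lists the cells to the left of the head, nearest first. The second lists the state, the scanned cell, and the cells to its right.

For each transition and each possible symbol to the left of the head, form a *rule*. This is the word of operations that pops that symbol, the state and the scanned symbol, and then pushes the three blocks that replace them. A rule is allowed exactly when it matches the configuration, and it then performs one step. Operations allowed on finite stacks remain allowed on their infinite extensions. Hence $\mathcal M$ is immortal if and only if some infinite concatenation of its rules $R_1,\dots,R_l$ is allowed from some point of $[0,1]^2$.

Number the eight operations and a separator $\#$ by $0,\dots,8$. Write

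$$
\#R_1\#R_2\cdots\#R_l\#=d_1\cdots d_D,\qquad
\theta(\mathcal M)=\Big(\sum_{j=1}^D2d_j17^{-j},\ \frac1D\Big).
$$

A point $x\in[0,1]^5$ holds the stacks $x_1,x_2$, the unread text $x_3$, a counter $x_4$ and a flag $x_5$. To *read* the letter $d$ means to replace $x_3$ by $17x_3-2d$ and $x_4$ by $x_4+\theta_2$. Define 29 *moves*:

- For each letter $d$ and each $\varphi\in\{0,\frac12,1\}$: under the guard $x_5=\varphi$, read $d$. If $\varphi=\frac12$ and $d$ is a stack operation, also perform it.
- Without a guard, read $\#$ and add $\frac12$ to $x_5$.
- Under the guard $x_3=0$, *restart* by adding $(0,0,\theta_1,-1,-1)$.

Move $i$ consists of an invertible affine map $f_i$ and an affine guard $\gamma_i(x)=0$. It is allowed if the guard holds and $f_i(x)\in[0,1]^5$. The parameter $\theta$ enters only the constant terms, and does so affinely.

An infinite sequence of allowed moves contains infinitely many restarts, because every other move increases $x_4$ by $1/D$. After a restart, $(x_3,x_4,x_5)=(\theta_1,0,0)$. The next restart requires $x_4=1$, so exactly $D$ letters are read before it. They are $d_1,\dots,d_D$, since the intervals $[2d/17,(2d+1)/17]$ are disjoint. The flag must reach $1$, so it is raised at two distinct separators. The operations performed thus form a nonempty concatenation of rules. Conversely, any one allowed rule can be performed in such a round.

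It follows that an infinite sequence of allowed moves exists if and only if $\mathcal M$ is immortal.

### B. A Fixed Program

For $i=1,\dots,29$, put

$$
\iota_i(t)=\frac{t+2i-2}{57},\qquad I_i=\iota_i([0,1]),\qquad \chi_i(t)=\big(1-171\operatorname{dist}(t,I_i)\big)_+ .
$$

The functions $\chi_i$ have disjoint supports, and $\chi_i=1$ exactly on $I_i$. For $X=(x,X_6,X_7)\in\mathbb R^7$, define

$$
F_i(X)=\big(f_i(x),\ \iota_i^{-1}(X_6),\ \iota_i(X_7)\big).
$$

The coordinate $X_6$ selects the future moves, and $X_7$ records the past ones. Let the integer $M_0$ bound the absolute values of $\gamma_i$ and of all coordinates of $F_i$ and $F_i^{-1}$ on $[0,1]^7$, for all $\theta\in[0,1]^2$.

Consider the following program on $\xi=(X,Z,e)\in\mathbb R^{7+7+29}$. Scalars are added to vectors componentwise.

1. Test that $X\in[0,1]^7$, $Z=0$ and $e=0$.
2. Add $\chi_i(X_6)$ to $e_i$ for each $i$.
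3. Test that $\sum_ie_i=1$ and, for each $i$, that $|\gamma_i(x)|\le M_0(1-e_i)$ and $-M_0(1-e_i)\le F_i(X)\le1+M_0(1-e_i)$.
4. Add $\sum_i\big(F_i(X)-M_0(1-e_i)\big)_+$ to $Z$.
5. Subtract $\sum_i\big(F_i^{-1}(Z)-M_0(1-e_i)\big)_+$ from $X$.
6. Add $Z_+$ to $X$, and then subtract $X_+$ from $Z$.
7. Subtract $\chi_i(X_7)$ from $e_i$ for each $i$.

Suppose that step 1 succeeds. Then step 3 succeeds exactly when $X_6\in I_i$ for some $i$ and move $i$ is allowed at $x$. In that case $e$ is the $i$th unit vector. Steps 4 and 5 send $(X,0)$ to $(0,F_i(X))$, and the pass ends at $(F_i(X),0,0)$. Any sequence of moves $i_1,i_2,\dots$ is selected by $X_6=\lim_j\iota_{i_1}\circ\cdots\circ\iota_{i_j}(0)$. Hence the program can be repeated forever from some state, with all tests successful, if and only if $\mathcal M$ is immortal.

Each $\chi_i$ is a linear combination of functions $(t-t_0)_+$. The program therefore splits into a fixed list of instructions $j=0,\dots,J-1$ of two kinds:

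- a *test* $\ell_j(\xi)\le0$;
- a *shear* $\xi\mapsto\xi+c_j\,\ell_j(\xi)_+$, where $\ell_j$ is constant in the direction of the vector $c_j$.

Here $\ell_j$ is affine, and $\theta$ enters only its constant term. Choose an integer $\rho_0$ that bounds $\|\xi\|_\infty$ throughout every successful pass. Then choose an integer $M$ with $|\ell_j(\xi)|\le M$ whenever $\|\xi\|_\infty\le\rho_0$. Both can be taken independent of $\theta$.

### C. Proof of Lemma 1

Let $\operatorname{sat}$ be the projection onto $[-1,1]$. Define $S$ by $S(0)=0$ and

$$
S'(t)=4t_+-8(t-\tfrac12)_++4(t-1)_+ ,
$$

so that $S$ rises from $0$ to $1$ on $[0,1]$. For $l=1,2$, put $B_l(t)=S(t)-S(t-l)$. These pulses are supported in $[0,3]$, satisfy $0\le B_1\le B_2\le1$, and equal $1$ at $t=1$. The pulse $B_2$ is $B_1$ with a plateau of length one inserted at its peak.

Consider the system

$$
\begin{cases}
\dot\alpha=\operatorname{sat}\beta,\qquad \dot\beta=-\operatorname{sat}\alpha,\qquad \dot\nu=-\nu+|\alpha|+|\beta|,\\[1mm]
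\dot b_{jl}=B_l'(\alpha-3j),\qquad 0\le j<J,\quad l=1,2,\\[1mm]
\dot\xi=\displaystyle\sum_{j\text{ shear}}c_j\Big[\big(\ell_j(\xi)-M(1-b_{j2})\big)_+-\big(\ell_j(\xi)-M(1-b_{j1})\big)_+\Big].
\end{cases}\tag{17}
$$

Let $\mathcal P$ be the compact polytope defined by

$$
|\alpha|,|\beta|\le3J+3,\qquad 3J+2\le\nu\le3J+3,\qquad |b_{jl}|\le1,\qquad \|\xi\|_\infty\le\rho_0,
$$

and by $\ell_j(\xi)\le M(1-b_{j1})$ for each test $j$. An equilibrium of (17) has $\alpha=\beta=\nu=0$, so $\mathcal P$ contains none.

*A solution in $\mathcal P$ runs the program.* Suppose that an entire solution lies in $\mathcal P$. Let $\Psi(t)=\int_0^t\operatorname{sat}$, so that $|t|-\frac12\le\Psi(t)\le|t|$. The quantity $\mathcal E=\Psi(\alpha)+\Psi(\beta)$ is conserved, and its positive level curves are periodic orbits. Since $|\alpha|+|\beta|\le\mathcal E+1$, the lower bound on $\nu$ forces $\mathcal E\ge3J+1$. Thus $|\beta|\ge1$ whenever $0\le\alpha\le3J$. It follows that $\alpha$ crosses $[0,3J]$ alternately upward and downward, at unit speed.

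Between crossings, $b_{jl}$ has a fixed value $b^0_{jl}$. During upward and downward crossings it equals $b^0_{jl}+B_l(\alpha-3j)$ and $b^0_{jl}-B_l(\alpha-3j)$, respectively. The bound $|b_{jl}|\le1$ forces $b^0_{jl}=0$. By the choice of $M$, the $j$th term of $\dot\xi$ therefore vanishes except while $\alpha$ moves upward through $[3j,3j+3]$.

If instruction $j$ is a shear, then $\ell_j(\xi)$ is constant during this interval. The rising and falling parts of the two pulses give equal integrals, which cancel. The plateau contributes exactly $c_j\ell_j(\xi)_+$. Since $B_2\ge B_1$, the point $\xi$ moves monotonically along the segment from its old value to its new one. If instruction $j$ is a test, then $\xi$ is constant, and the inequality defining $\mathcal P$ gives $\ell_j(\xi)\le0$ at the peak of $b_{j1}$.

Each upward crossing is thus a successful pass of the program, and $\mathcal M$ is immortal.

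*An infinite run gives a solution in $\mathcal P$.* Suppose that $\mathcal M$ is immortal. Start (17) with $\alpha=0$, $\beta=3J+\frac52$, $\nu=3J+2$, $b_{jl}=0$, and a state $\xi$ from which all passes succeed. Then $\mathcal E=3J+2$, so $|\alpha|+|\beta|$ and $\nu$ remain in $[3J+2,3J+3]$. The motion described above keeps $\|\xi\|_\infty\le\rho_0$ and solves (17). Each test inequality holds when $b_{j1}>0$ because the test succeeds, and at other times by the choice of $M$. The solution stays in $\mathcal P$ for $t\ge0$, and its $\omega$-limit set contains an entire solution in $\mathcal P$.

*Normal form.* Let $\Xi$ denote the full state of (17). Using $t=t_+-(-t)_+$, write (17) as

$$
\dot\Xi=-\Xi+W(T\Xi+g)_+,
$$

where $W,T$ are fixed rational matrices and $g$ is affine in $\theta$. We may include the coordinate functions among the rows of $T$, so that $T$ has a rational left inverse $T^\dagger$. Divide $T$ and $g$ by a large integer and multiply $W$ by the same integer. This ensures that

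$$
\mathcal K=T\mathcal P+g\subset[-1,1]^N\qquad\text{for all }\theta\in[0,1]^2,
$$

where $N$ is the number of rows of $T$.

The set $\mathcal K$ is described by $(I-TT^\dagger)(x-g)=0$ and $T^\dagger(x-g)\in\mathcal P$. It therefore has the form $Hx\le h$, with $H$ fixed and $h$ affine in $\theta$. On $\mathcal K$ we have $x_+=\sigma(x)$. The substitution $x=T\Xi+g$ thus identifies the solutions of (17) in $\mathcal P$ with the solutions of (4) in $\mathcal K$, where $G=TW$. □

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] J. Wang and N. Elia, Control approach to distributed optimization, in *Proc. 48th Annual Allerton Conference on Communication, Control, and Computing*, 2010, pp. 557–561.

[3] B. Gharesifard and J. Cortés, Distributed continuous-time convex optimization on weight-balanced digraphs, *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

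[4] Q. Liu and J. Wang, A second-order multi-agent network for bound-constrained distributed optimization, *IEEE Transactions on Automatic Control*, vol. 60, no. 12, pp. 3310–3315, 2015.

[5] Y. Zhao and Q. Liu, A continuous-time distributed algorithm for solving a class of decomposable nonconvex quadratic programming, *Journal of Artificial Intelligence and Soft Computing Research*, vol. 8, no. 4, pp. 283–291, 2018.

[6] J. Zhang and Z.-Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, *SIAM Journal on Optimization*, vol. 30, no. 3, pp. 2272–2302, 2020.

[7] H. Lin, J. Yang, S. Chen, and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.

[8] P. K. Hooper, The undecidability of the Turing machine immortality problem, *Journal of Symbolic Logic*, vol. 31, no. 2, pp. 219–234, 1966.

[9] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *Journal of Computer and System Sciences*, vol. 62, no. 3, pp. 442–462, 2001.

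[10] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

[11] I. O. Shevchenko, J. Liu, and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

[12] B. Baeumer and C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766, 2026.

[13] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proceedings of the National Academy of Sciences*, vol. 81, no. 10, pp. 3088–3092, 1984.

[14] J. Šíma and P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Computation*, vol. 15, no. 3, pp. 693–733, 2003.

[15] J. Cortés, A. van der Schaft, and P. E. Crouch, Characterization of gradient control systems, *SIAM Journal on Control and Optimization*, vol. 44, no. 4, pp. 1192–1214, 2005.

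[16] C. Moore, Unpredictability and undecidability in dynamical systems, *Physical Review Letters*, vol. 64, no. 20, pp. 2354–2357, 1990.

[17] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *Journal of Computer and System Sciences*, vol. 50, no. 1, pp. 132–150, 1995.

[18] C. H. Bennett, Logical reversibility of computation, *IBM Journal of Research and Development*, vol. 17, no. 6, pp. 525–532, 1973.

[19] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoretical Computer Science*, vol. 138, no. 1, pp. 67–100, 1995.
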